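# How Many Auxiliary Symbols Do Context-free Expressions Need?

Claude

*Autonomous unpublished manuscript*

## — A Strict Hierarchy, and a Dichotomy for Real-time Strict Deterministic Languages —

**Abstract**

Context-free expressions extend regular expressions by iteration over auxiliary symbols. Yokomori used them as hypotheses for inductive inference. His algorithm becomes simpler for semilinear (finite-index) languages, because two auxiliary symbols suffice for them. We ask how far a fixed supply of symbols can go.

First, for every $k\ge1$ there is a deterministic language over two letters which needs exactly $k$ symbols.

Second, let $L$, followed by an end marker, be accepted by empty stack by a deterministic pushdown automaton without $\varepsilon$-moves. Then either $L$ is semilinear and two symbols suffice for all its rational transductions, or no finite number suffices for all of them. Which case holds is decidable from the automaton.

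Third, no computable device identifies all context-free languages over four letters in the limit while keeping its final hypotheses for regular targets within a fixed number of symbols.

## 1. Introduction

Identification in the limit [Go67] requires a space of hypotheses and a way of searching it. Yokomori [Yo86] proposed to search Gruska's context-free expressions [Gr71], now also called $\mu$-regular expressions. His general algorithm $A_1$ enumerates expressions with $k$ auxiliary symbols for every $k$. For semilinear languages he can fix $k=2$. This gives a simpler algorithm $A_2$, whose hypotheses are generated by one context-free grammar, and his meta inference rests on that fact.

Would some larger fixed $k$ extend this method to all context-free languages? If not, does it at least reach a natural class beyond the semilinear languages? It is remarked in [Yo86], without a lower bound, that $k$ depends on the language. Counting nonterminals does not help, since an auxiliary symbol can be reused any number of times.

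We answer the first question negatively, and show that every additional symbol adds expressive power (Theorem 3.1). Our main result concerns the second question. Consider a class generated under rational transductions by real-time strict deterministic languages. If any bound on the number of symbols holds for the class, then all its members are semilinear and the bound two holds (Theorem 4.2). The lower bound behind this law, Theorem 4.1, does not assume determinism. It shows, for example, that one-counter languages already need unboundedly many symbols.

Section 2 fixes the framework. Section 3 proves the hierarchy and Section 4 the dichotomy; these two sections are independent. Section 5 returns to inference. Earlier work and the remaining problem are discussed in Section 6.

## 2. Formal Framework

**Definition 2.1** ([Gr71], [Yo86])

Let $\Sigma$ be a finite alphabet, and let $\sigma_1,\sigma_2,\dots$ be *auxiliary symbols* outside $\Sigma$. *Context-free expressions* are built from $\phi$, $\varepsilon$, letters and auxiliary symbols by sum, product and *iteration* $(E)\boldsymbol\sigma$. The language of $E$ is written $|E|$. The language of $(E)\boldsymbol\sigma$ is the least $X$ which equals the result of substituting $X$ for $\sigma$ in $|E|$.

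An occurrence of $\sigma$ *refers* to the nearest enclosing iteration over $\sigma$. The set $EXP_k$ consists of the expressions whose auxiliary symbols are among $\sigma_1,\dots,\sigma_k$, and in which every occurrence of such a symbol refers to an iteration.

**Definition 2.2**

The *width* $\mathrm{wd}(L)$ is the least $k$ such that $L=|E|$ for some $E\in EXP_k$.

Every context-free language has finite width [Gr71], and regular sets have width at most 1. One may also allow iteration over terminal letters. Renaming the bound occurrences shows that this saves at most $|\Sigma|$ symbols.

A grammar is *semilinear* if no nonterminal derives a string containing two occurrences of itself. A language is semilinear if it has such a grammar. We use two known results.

**Theorem 2.1**

(1) *Every semilinear language has width at most 2* ([Gr71]; see [Yo86, Section 4]).

(2) *The semilinear languages are closed under homomorphism, inverse homomorphism and intersection with regular sets, hence under rational transductions* ([GS68]).

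A *position* of $E$ is an occurrence of a subexpression, and $\|E\|$ is the number of positions. Every position counts as lying inside itself. The positions are the nonterminals of a grammar for $|E|$:

- A sum is rewritten to either summand.
- A product is rewritten to its two factors.
- An iteration is rewritten to its body.
- An auxiliary symbol is rewritten to the iteration to which it refers.
- A position holding a letter or $\varepsilon$ yields that word.

Derivation trees for $E$ are taken in this grammar. Their nodes are labelled by positions and have at most two children. A *cut* of a word is a place between two letters or at either end. Each node spans the factor between two cuts, called its *ends*. Two nonempty spans either are nested or share no letter.

Let $\mathrm{Out}(F)$ be the set of iterations strictly above the position $F$ to which some occurrence inside $F$ refers.

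**Lemma 2.1**

*Let $E\in EXP_k$, and let $F$ be a position.*

(1) *$\mathrm{Out}(F)$ has at most $k$ members, and at most $k-1$ if $F$ is an iteration.*

(2) *If a downward path in a derivation tree starts with a label inside $F$ and has no label in $\mathrm{Out}(F)$, then all its labels are inside $F$.*

(3) *If $F'$ is inside $F$, each member of $\mathrm{Out}(F')$ either belongs to $\mathrm{Out}(F)$, or is inside $F$ and strictly above $F'$.*

(4) *Among any $\|E\|+1$ consecutive nodes of a downward path, one is labelled by an iteration.*

Proof. The members of $\mathrm{Out}(F)$ iterate distinct symbols, and none of these is iterated by $F$ itself. This gives (1). A derivation step either descends in $E$ or jumps from an auxiliary symbol to its iteration. This gives (2) and (4). Statement (3) follows from the definition. □

Both lower bounds will produce more than $\|E\|$ strictly nested positions. We attach colours to positions and steer a path away from the colours of $\mathrm{Out}(F)$. This is the thief's strategy in the entanglement game of [BG05]. The work lies in making it apply to words, whose derivation trees are chosen by the expression.

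## 3. The Width Hierarchy

### 3.1 The Witness Languages

**Definition 3.1**

For $k\ge1$, let $T_k$ be generated from $S_1$ by the rules
$$S_i\to\langle i,0\rangle S_1\langle i,1\rangle S_2\cdots S_k\langle i,k\rangle\ \mid\ \langle i\rangle\qquad(1\le i\le k),$$
where the bracketed symbols are terminal letters. Number these letters from 1, and encode letter number $e$ by $\kappa(e)=10^e10^e1$. Put $K_k=\kappa(T_k)$.

The next letter determines the rule, and $\kappa$ is a prefix code. Hence $K_k$ is accepted by empty stack by a deterministic pushdown automaton without $\varepsilon$-moves.

A word of $T_k$ describes a tree in which each vertex has $0$ or $k$ children. We reserve "vertex" for this tree and "node" for derivation trees. A vertex has an address in $\{1,\dots,k\}^*$. Its *colour* is the last digit of its address, and the root has colour 1. Each letter is *owned* by the vertex whose rule produced it, and displays the colour of that vertex. The letters owned by a vertex and its descendants form a factor, the *word of* that vertex.

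After $\langle i,m\rangle$ with $m<k$, the next letter belongs to child $m+1$ of the current owner. After any other letter, it belongs to the parent. So a prefix determines the addresses of the owners of its letters and of the following letter. Symmetrically, a suffix determines those of its letters and of the preceding letter.

Call the middle 1 of a codeword its *anchor*. We decode a factor of a coded word by listing the letters whose anchors it contains. A prefix or a suffix determines its own decoding, since we can count 1's from the end of the word and read a full run of 0's beside each anchor. Call a factor *long* if it contains two anchors. A long factor also determines its own decoding, since it contains 11, which occurs only between codewords.

### 3.2 The Lower Bound

Let $E$ be an expression over an alphabet containing 0 and 1. For each position which derives a binary word, fix a shortest such word.

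**Definition 3.2**

Let $z\in K_k$, and let $D$ be a derivation tree, with any root label, for a specified factor of $z$. We call $D$ *sound* if $z$ stays in $K_k$ whenever the yield of one node is replaced by the fixed shortest word of its label, or by the yield of another node of $D$ with that label.

For a node $N$ containing an anchor, let $\mathrm{top}(N)$ be the lowest common ancestor of the owners of its first and last decoded letters. This is the owner of least depth among its decoded letters.

**Lemma 3.1**

*There is a constant $C$, depending only on $E$, such that the following hold in every sound tree.*

(1) *Long nodes with the same label have tops of the same colour.*

(2) *If a child $N'$ of $N$ contains an anchor, then $\mathrm{top}(N')$ is at most $C$ levels below $\mathrm{top}(N)$.*

(3) *If a vertex $\nu$ is $C$ levels below $\mathrm{top}(N)$, and $N$ contains one anchor of the word of $\nu$, then $N$ contains them all.*

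Proof. Let $z=uwv$, where $w$ is the yield of a long node $N$. The addresses $\alpha,\beta$ of its first and last owners are determined by $u$ and $v$. So the colour of $\mathrm{top}(N)$ is determined by $(u,v)$. It is also determined by $w$ alone, since the decoded letters show their colours and relative depths. If $w'$ is the yield of another long node with the same label, we apply both observations to $uw'v\in K_k$ and obtain (1).

Let $c$ bound the lengths of the fixed shortest words, and replace $w$ by the one for its label. In the new word, at most $c$ decoded letters separate $u$ from $v$. Consecutive letters have adjacent owners, so $\alpha$ and $\beta$ are at distance at most $c+1$. Hence the first and last owners of $N$ are at most $c+1$ levels below $\mathrm{top}(N)$. This also holds for nodes with exactly one anchor. Put $C=c+2$.

For (2), we may assume that the least depth in $N$ is attained in the sibling of $N'$. The decoded letter of that sibling next to $N'$ is at most one level above $\mathrm{top}(N')$, and at most $c+1$ levels below $\mathrm{top}(N)$.

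For (3), the word of $\nu$ is an interval which meets the decoding of $N$ but contains neither its first nor its last letter. □

**Lemma 3.2**

*Let $k\ge2$ and $E\in EXP_{k-1}$. There is an $H$ such that, for all $z\in K_k$, no sound derivation tree contains all the anchors of a complete subtree of height $H$.*

Proof. Put $Q=(\|E\|+2)C$ and $H=(\|E\|+1)Q+1$. Suppose that a sound tree $D$ contains the anchors of a complete subtree of height $H$ with root $\rho$. By Lemma 3.1(1), each position which labels a long node has a well-defined colour. Other positions have none.

We first describe one step. Its data are:

- a position $F$ and a node $N$ with label inside $F$;
- a vertex $\nu$, at most $\|E\|Q$ levels below $\rho$, such that $N$ contains all anchors of the word of $\nu$;
- a colour $j$.

We require that no member of $\mathrm{Out}(F)$ has colour $j$, or the colour of a vertex on the branch from $\mathrm{top}(N)$ to $\nu$.

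Follow the path in $D$ from $N$ to the anchor of the leaf $\nu jj\cdots j$. The tops of its nodes descend the branch to that leaf, by at most $C$ levels at a time. Consider the first node whose top is strictly below $\nu$, together with the next $\|E\|$ nodes. By Lemma 2.1(4), one of these, say $N'$, is labelled by an iteration.

Let $\nu'$ be the vertex of the branch $C$ levels below $\mathrm{top}(N')$. It is at most $Q$ levels below $\nu$, so it is not a leaf. By Lemma 3.1(3), $N'$ contains all anchors of the word of $\nu'$. Thus every node from $N$ to $N'$ is long, and none has the colour of a member of $\mathrm{Out}(F)$. By Lemma 2.1(2), the label of $N'$ is inside $F$.

Let $F'$ be the highest iteration of colour $j$ which is inside $F$ and contains the label of $N'$. By Lemma 2.1(3), no member of $\mathrm{Out}(F')$ has colour $j$. All vertices from $\mathrm{top}(N')$ to $\nu'$ have colour $j$. Since $\mathrm{Out}(F')$ has at most $k-2$ members, some colour $j'\ne j$ also does not occur in it. So $(F',N',\nu',j')$ satisfies the colour requirement for another step.

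Start with $E$, the root of $D$, the vertex $\rho$ and the colour 1. This is allowed because $\mathrm{Out}(E)$ is empty. The depth permits $\|E\|+1$ steps. They produce nested positions, and consecutive ones have different colours. Hence $E$ has $\|E\|+1$ distinct positions, a contradiction. □

**Theorem 3.1**

*For every $k\ge1$, the deterministic language $K_k\subseteq\{0,1\}^*$ has width exactly $k$.*

Proof. For $V\subseteq\{1,\dots,k\}$ and $i\notin V$, define
$$E_i(V)=\big(\kappa\langle i,0\rangle\,F_1\,\kappa\langle i,1\rangle\cdots F_k\,\kappa\langle i,k\rangle+\kappa\langle i\rangle\big)\boldsymbol\sigma_i,$$
where $F_j=\sigma_j$ if $j\in V\cup\{i\}$, and $F_j=E_j(V\cup\{i\})$ otherwise. Then $E_1(\emptyset)\in EXP_k$ denotes $K_k$.

The language $K_1$ is infinite, so its width is not 0. For $k\ge2$, if $E\in EXP_{k-1}$ denoted $K_k$, every derivation tree of a word of $K_k$ would be sound. This contradicts Lemma 3.2. □

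## 4. A Dichotomy for a Subclass

### 4.1 Coloured and Branching Languages

**Definition 4.1**

For $L\subseteq\Sigma^*$ and $n\ge1$, let $L^{(n)}$ consist of the words
$$(i_0,a_1,i_1)(i_1,a_2,i_2)\cdots(i_{m-1},a_m,i_m)$$
with $a_1\cdots a_m\in L$, all $i_s\in\{1,\dots,n\}$, and $i_0=i_m=1$.

Thus a word of $L^{(n)}$ is a word of $L$ with a colour on every cut. The language $L^{(n)}$ is obtained from $L$ by an inverse letter-to-letter homomorphism and an intersection with a regular set.

**Definition 4.2**

Let $B$ be generated by $X\to aXbXc\mid d$. A language $L\subseteq\Sigma^*$ is *branching* if there are words $u,v$ and a homomorphism $\theta:\{a,b,c,d\}^*\to\Sigma^*$, with $\theta(a)$ and $\theta(d)$ nonempty, such that:

(B1) $u\,\theta(B)\,v\subseteq L$.

(B2) For every $\ell$ there is an $m$ such that, if $z$ is a prefix of a word of $B$ with $\#_a(z)-\#_b(z)\ge m$, then $u\theta(z)z'\notin L$ for all $z'$ of length at most $\ell$.

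**Example 4.1**

The Dyck language over the brackets $[$ and $]$ is branching. Take $u=v=\varepsilon$, and map $a,b,c,d$ to $[$, $]$, $\varepsilon$, $[\,]$, respectively.

We shall show that the colourings of a branching language have unbounded width. The method of Section 3 does not suffice, because (B2) says nothing about most ill-formed words, and a derivation need not follow the trees of $B$. We first prove that derivations must respect some system of nonzero weights. We then show that this is enough, whatever the signs of the weights.

### 4.2 Test Words and Weights

Until Theorem 4.1, let $L$ be branching, let $n=2k+3$, and suppose that $L^{(n)}=|E|$ with $E\in EXP_k$.

We construct an ordered tree $\mathcal T$ of height $2\|E\|+1$ with coloured vertices. Its root has colour 1. Define
$$M_s=1+\sum_{s'<s}(2R_{s'}+2),\qquad R_s=6nM_s.$$
Each vertex of depth $s\le2\|E\|$ has $R_s$ children. They are grouped into consecutive triples, each of a single colour, with $2M_s$ triples of each colour.

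Give the non-root vertices distinct positive integer *ranks* $r(h)$, so that a child ranks below its parent, and the middle vertex of each triple ranks above the other two. This can be done level by level from the bottom.

Assign two exponents $m_h,m'_h$ to each non-root vertex, and write $\mathbf m$ for the vector of all exponents. For a vertex $g$ with children $h_1,\dots,h_R$, where $R\ge0$, put
$$W(g)=aY(h_1)b\cdots aY(h_R)b\,d\,c^R,\qquad Y(h)=a^{m_h}\,aW(h)bdc\,(bdc)^{m'_h}.$$
Consider the word $u\,\theta(W(\text{root}))\,v$. We use the following terms.

- The *opening run* and *closing run* of $h$ are its factors $\theta(a)^{m_h}$ and $\theta(bdc)^{m'_h}$.
- The *region* of a non-root vertex $h$ is the set of cuts of its factor $\theta(W(h))$, including both ends. The region of the root is the set of all cuts.
- The *home* of a cut is the lowest vertex whose region contains it.

Every region spans at least one letter. Regions of siblings are disjoint, and lie strictly within the region of their parent.

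Give each cut the colour of its home, and call the resulting word $w(\mathbf m)$. All cuts of a run have the same colour. So $w(\mathbf m)$ is a product of fixed words and powers of fixed words, and consecutive runs are separated by nonempty fixed words.

Call $h$ *balanced* if $m_h=m'_h$. By (B1), $w(\mathbf m)\in L^{(n)}$ when all vertices are balanced. From (B2) we obtain the following.

(∗) Fix $h$ and the exponents of all runs to the right of its closing run. If all other vertices are balanced and $m_h-m'_h$ is sufficiently large, then $w(\mathbf m)\notin L^{(n)}$.

Indeed, the prefix $z$ of $W(\text{root})$ ending with $Y(h)$ is then a prefix of a word of $B$. It satisfies $\#_a(z)-\#_b(z)\ge m_h-m'_h$, and the rest of the word has fixed length.

Let $\mathbf m_t$ be given by $m_h=m'_h=t^{r(h)}$. Fix a derivation tree $D_t$ of $w(\mathbf m_t)$ for each positive integer $t$. All constants below are independent of $t$.

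**Lemma 4.1**

*There are nonzero rational numbers $\lambda_h$, a constant $C$ and an infinite set of values of $t$ with the following property. Give each period of the opening run of $h$ weight $\lambda_h$, and each period of its closing run weight $-\lambda_h$. Let $\Phi(p)$ be the total weight of the complete periods to the left of the cut $p$. Then $|\Phi(q)-\Phi(p)|\le C$ for every node of $D_t$ with ends $p,q$.*

Proof.

[Loops] The *phase* of a cut in a run, including the ends of the run, is the name of the run together with the offset modulo its period. The phase of any other cut is its place in the fixed words. The *type* of a node consists of its label and the phases of its ends. There are finitely many types.

The part of a tree between a node and a proper descendant of the same type is a *loop*. On each side, a loop yields either nothing or a factor of one run whose length is a multiple of the period. Deleting the loop subtracts from $\mathbf m$ a nonnegative integer vector with at most two nonzero entries. Inserting it at any node of its type adds that vector. Neither operation changes the types of other nodes.

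There is a constant $c_0$ such that every subtree with more than $c_0$ nodes contains a loop with at most $c_0$ nodes. To find one, take a subtree whose height equals the number of types. A *reduction* of $D_t$ deletes such small loops until at most $c_0$ nodes remain.

Only finitely many vectors $\boldsymbol\ell$ belong to small loops. Let $\mu_t(\boldsymbol\ell)$ be the greatest number of deletions with vector $\boldsymbol\ell$ in any reduction of $D_t$. Restrict $t$ to an infinite set on which each $\mu_t(\boldsymbol\ell)$ either is bounded or tends to infinity. Let $\Lambda$ be the set of vectors of the second kind. Choosing a maximizing reduction for each member of $\Lambda$ and averaging, we get
$$\mathbf m_t=\sum_{\boldsymbol\ell\in\Lambda}\gamma_t(\boldsymbol\ell)\,\boldsymbol\ell+O(1),\tag{1}$$
where each $\gamma_t(\boldsymbol\ell)$ is rational and tends to infinity. For large $t$, every member of $\Lambda$ is the vector of a loop whose type occurs in $D_t$. Hence
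$$w(\mathbf m_t+\mathbf s)\in L^{(n)}\quad\text{for every sum }\mathbf s\text{ of members of }\Lambda.\tag{2}$$

[Free runs] Let $U$ be the rational span of $\Lambda$, and let $\mathbf e_h,\mathbf e'_h$ be the unit vectors of the opening and closing runs of $h$. By (1), a linear form $f$ vanishing on $U$ is bounded on the vectors $\mathbf m_t$. But
$$f(\mathbf m_t)=\sum_h f(\mathbf e_h+\mathbf e'_h)\,t^{r(h)},$$
and the ranks are distinct and positive. So every coefficient vanishes. Since $f$ was arbitrary, $\mathbf e_h+\mathbf e'_h\in U$ for all $h$.

Call a run *free* if its unit vector is in $U$. The two runs of a vertex are both free or both not free. A member of $\Lambda$ has at most two nonzero entries, so if it involves one free run, it involves only free runs. Let $\Lambda_0$ consist of the members involving only free runs, and let $\pi$ be the projection onto the free coordinates. Then $\Lambda_0$ spans the whole image of $\pi$.

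Suppose that free runs exist. Let $h$ be the vertex whose closing run is the rightmost free run. Apply $\pi$ to (1) and add $\mathbf e_h$. The error term and $\mathbf e_h$ are combinations of $\Lambda_0$ with bounded coefficients. So, for a fixed large $t$, the vector $\pi(\mathbf m_t)+\mathbf e_h$ is a positive rational combination of $\Lambda_0$. By (2), for infinitely many positive integers $J$,
$$w\big(\mathbf m_t+J(\pi(\mathbf m_t)+\mathbf e_h)\big)\in L^{(n)}.$$
In these words $m_h-m'_h=J$, all other vertices are balanced, and nothing to the right of the closing run of $h$ has changed. This contradicts (∗). Hence no run is free.

[Weights] A rational vector space is not a finite union of proper subspaces. So there is a linear form $f$ which vanishes on $U$ and on no unit vector. Put $\lambda_h=f(\mathbf e_h)=-f(\mathbf e'_h)$.

Given a node with ends $p,q$, begin a reduction by shrinking its subtree to at most $c_0$ nodes. Up to a bounded error, $\Phi(q)-\Phi(p)$ is the sum of $f$ over the vectors deleted so far. Members of $\Lambda$ contribute zero, and there are only boundedly many other deletions. □

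### 4.3 The Lower Bound

Take $t$ sufficiently large in the set given by Lemma 4.1. From now on, nodes are those of $D_t$. For a cut $p$ in the region of a non-root vertex $h$, we have
$$\Phi(p)=A+\lambda_ht^{r(h)}+O(t^{r(h)-1}),\tag{3}$$
where $A$ depends only on $t$ and the parent of $h$. The term $A$ comes from the opening runs of the proper ancestors of $h$, and the error comes from its proper descendants. The two runs of any other vertex lie on the same side of $p$ and contribute zero.

**Lemma 4.2**

*The homes of the two ends of any node are equal, or one is an ancestor of the other.*

Proof. Otherwise the ends lie in the regions of two distinct siblings. Their ranks differ, so by (3) the values of $\Phi$ differ by at least a positive constant times $t$. This contradicts Lemma 4.1. □

**Lemma 4.3**

*For every non-leaf vertex $g$ and every colour $j$, there are a child $h$ of $g$ of colour $j$, and a node with both ends in the region of $g$ whose span includes the region of $h$.*

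Proof. Let $g$ have depth $s$, and put $M=M_s$. Call a node *left-crossing* if its left end is outside the region of $g$ and its right end is inside. Define *right-crossing* symmetrically. In either case, call the end inside the region the *inner end*.

By Lemma 4.2, the home of the other end is a proper ancestor of $g$. The cuts whose home is a given vertex with $R$ children form $R+1$ intervals, each containing at most two runs. So the cuts whose homes are proper ancestors of $g$ can be divided into at most $M$ intervals, on each of which $\Phi$ is monotone.

All left-crossing nodes contain the letter just before the region of $g$, so they are nested. Suppose that the three regions of a triple of children of $g$ contain inner ends $q_1<q_2<q_3$ of left-crossing nodes. Their other ends satisfy $p_1\ge p_2\ge p_3$.

The middle vertex has the greatest rank. By (3), $\Phi(q_2)$ lies outside the interval between $\Phi(q_1)$ and $\Phi(q_3)$, by more than $2C$. By Lemma 4.1, the sequence $\Phi(p_1),\Phi(p_2),\Phi(p_3)$ is then not monotone. So $p_1$ and $p_3$ lie in different intervals of our division. As the inner ends move right, the other ends move left. Hence there are at most $M-1$ such triples.

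Likewise, at most $M-1$ triples have inner ends of right-crossing nodes in all three regions.

A left-crossing node and a right-crossing node are not nested, so they share no letter. Every inner end of the first kind is therefore at or to the left of every inner end of the second kind. Thus at most one triple contains inner ends of both kinds.

There are $2M$ triples of colour $j$. It follows that the region of some child $h$ of colour $j$ contains no end of any crossing node.

Choose a letter in this region. Let $N$ be the highest node which contains it and has both ends in the region of $g$. If $N$ is the root, we are done. Otherwise its parent and its sibling are both crossing, and each shares one of the two ends of $N$. So neither end of $N$ is in the region of $h$, and $N$ spans that whole region. □

**Theorem 4.1**

*If $L$ is a branching context-free language, then $\mathrm{wd}(L^{(2k+3)})>k$ for every $k\ge0$.*

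Proof. We derive a contradiction from the assumption made in Section 4.2.

Suppose that a position labels a node with nonempty yield. That yield can be substituted at any other node with the same label, and the result is a correctly coloured word. So all nodes with this label have the same colour at their left ends, and the same colour at their right ends. Call these the *end colours* of the position. Other positions have none.

A *stage* is a tuple $(F,N,g,h)$ such that:

- $h$ is a child of $g$, and both have the same colour $i$;
- the node $N$ has both ends in the region of $g$, and spans the region of $h$;
- the label of $N$ is inside the position $F$;
- no member of $\mathrm{Out}(F)$ has end colour $i$.

The first stage consists of $E$, the root of $D_t$, the root of $\mathcal T$, and one of its children of colour 1.

Given a stage, choose a colour $j$ which is not an end colour of $F$ or of a member of $\mathrm{Out}(F)$. At most $2k+2$ colours are excluded, so $j$ exists. Let $g'$ be a child of $h$ of colour $j$. Lemma 4.3 gives a child $h'$ of $g'$ of colour $j$, and a node $N'$ which lies within the region of $g'$ and spans the region of $h'$. This node is a descendant of $N$.

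Let $P$ be a node on the path from $N$ to $N'$. By Lemma 4.2, the homes of its ends are comparable. The region of the higher home contains the span of $P$, and hence the region of $h'$. Since $P$ lies within the region of $g$, that home is one of $g,h,g',h'$. So $P$ has an end of colour $i$ or $j$. For $P=N'$, that home is $g'$ or $h'$, so $N'$ has an end of colour $j$.

Consequently the path has no label in $\mathrm{Out}(F)$, and the label of $N'$ is inside $F$. Let $F'$ be the highest position with end colour $j$ which is inside $F$ and contains that label. Then $F'\ne F$. By Lemma 2.1(3), no member of $\mathrm{Out}(F')$ has end colour $j$. Thus $(F',N',g',h')$ is a stage.

Each step uses two levels of $\mathcal T$, so we can make $\|E\|$ steps. This gives $\|E\|+1$ strictly nested positions, a contradiction. □

**Example 4.2**

The Dyck language of Example 4.1 has width 1. Its colourings are deterministic one-counter languages, and by Theorem 4.1 their widths are unbounded. An inverse letter-to-letter homomorphism does not increase width, since it replaces letters by sums of letters. So intersection with a regular set can take width 1 to arbitrarily large width.

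### 4.4 Real-time Deterministic Languages

**Definition 4.3**

Let $RT$ be the class of languages $L$ such that $L{\dashv}$ is accepted by empty stack by a deterministic pushdown automaton without $\varepsilon$-moves. Here $\dashv$ is a new end marker.

In the terms of [HH72], $L{\dashv}$ is real-time strict deterministic. The class $RT$ contains all real-time strict deterministic languages, including the simple deterministic languages and every $K_k$. It also contains the regular sets, the Dyck languages and the visibly pushdown languages of well-matched words. It is closed under $L\mapsto L^{(n)}$.

For an automaton $\mathcal M$ as in the definition, let $G_{\mathcal M}$ be the usual grammar with nonterminals $[p,Z,q]$, with useless symbols removed. Every rule for such a triple begins with a terminal letter.

**Theorem 4.2**

*Let $L\in RT$, with automaton $\mathcal M$. The following are equivalent.*

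(1) *The grammar $G_{\mathcal M}$ is semilinear.*

(2) *$L$ is semilinear.*

(3) *Every rational transduction of $L$ has width at most 2.*

(4) *The widths of the languages $L^{(n)}$ are bounded.*

*These conditions are decidable from $\mathcal M$. If they fail, then $\mathrm{wd}(L^{(2k+3)})>k$ for every $k$.*

Proof. Theorem 2.1 gives (1)⇒(2)⇒(3), and (3)⇒(4) is immediate. Condition (1) fails exactly when the right side of some rule has two occurrences of nonterminals from which its left side is reachable. This is decidable. By Theorem 4.1, it remains to show that $L$ is branching when (1) fails.

In that case there is a triple $X$ with derivations
$$S\Rightarrow^*uXv',\qquad X\Rightarrow^*\theta(a)\,X\,\theta(b)\,X\,\theta(c),\qquad X\Rightarrow^*\theta(d),$$
for suitable terminal words $u,v',\theta(a),\dots,\theta(d)$. The form of the rules makes $\theta(a)$ and $\theta(d)$ nonempty. Each of the four images can occur more than once in a generated word, so none contains $\dashv$. Hence $v'=v{\dashv}$, and (B1) holds.

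Let $z$ be a prefix of a word $zz''\in B$. The displayed derivations give a derivation tree for $u\theta(zz'')v{\dashv}$, which describes the unique computation of $\mathcal M$ on this word. After reading $u\theta(z)$, the stack has one symbol for each maximal subtree, rooted at a triple, which lies wholly to the right of the current cut.

Consider an $a$ in $z$ whose matching $b$ is not in $z$, and the corresponding copy of the middle derivation. The first letter of this copy has been read, while its second $X$ lies wholly to the right. So one of those maximal subtrees is rooted at a non-root node of this copy. Different copies give different nodes. The stack height is therefore at least $\#_a(z)-\#_b(z)$.

Each input letter removes at most one stack symbol. So (B2) holds with $m=\ell+2$. □

## 5. Inference and Meta Inference

In the meta inference of [Yo86], a class of languages is represented by an *enumerator*, a context-free grammar which generates expressions. Say that an enumerator *covers* a class if it generates an expression for each member. Since a grammar has a finite alphabet, a covered class has bounded width.

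By Theorem 3.1, no enumerator covers even the binary languages in $RT$. By Theorem 4.2, if a class generated from members of $RT$ by rational transductions has bounded width, then it consists of semilinear languages. For such classes, replacing 2 by a larger constant in $A_2$ covers no further class.

One might still hope for a single device which handles all targets, as $A_1$ does, and uses few symbols on simple targets, as $A_2$ does. This is impossible. Let $\Pi$ be a two-letter alphabet disjoint from $\{0,1\}$.

**Lemma 5.1**

*Let $k\ge2$. From a Turing machine $P$ one can compute a context-free grammar for a language $L_P\subseteq\Pi^*\{0,1\}^*$ which is regular if $P$ accepts finitely many inputs, and has width at least $k$ otherwise.*

Proof. Let $V\subseteq\Pi^*$ be the set of encoded accepting computations of $P$, one for each accepted input. With the standard encoding, a context-free grammar for $\Pi^*-V$ can be computed [Ha67]. Put
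$$L_P=\{sz\mid s\in\Pi^*,\ z\in\{0,1\}^*,\text{ and }(s\notin V\text{ or }|z|>|s|\text{ or }z\in K_k)\}.$$
This is a union of three context-free languages. If $V$ is finite, it differs from $\Pi^*\{0,1\}^*$ by a finite set.

Suppose that $V$ is infinite and $L_P=|E|$ with $E\in EXP_{k-1}$. Take $H$ from Lemma 3.2, and choose $s\in V$ of large length $m$. For binary $z$ with $|z|\le m$, we have $sz\in L_P$ exactly when $z\in K_k$.

Let $\ell$ be least with $k^\ell>\|E\|m$. For each address $\rho$ of length $\ell$, let $z_\rho$ encode the smallest tree having a complete subtree of height $H$ at $\rho$. Its length is $O(\log m)$, hence at most $m/2$. Fix a derivation tree of each $sz_\rho$. Say that a node of this tree *hits* $\rho$ if it contains a letter of $s$, and its right end lies between the first and last anchors of the word of $\rho$.

Suppose that two nodes with the same label and the same left end hit $\rho$ and $\rho'$. Their right ends divide the binary words as $z_\rho=uv$ and $z_{\rho'}=u'v'$. Exchanging subtrees gives $su'v\in L_P$, so $u'v\in K_k$. Consider the owner of the last decoded letter of $u'$ in this word. Its address is determined by $u'$, and so extends $\rho'$. It is also determined by $v$, and so extends $\rho$. Hence $\rho=\rho'$.

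There are at most $\|E\|m$ pairs of a label and a left end. So some $\rho$ is not hit. Take the lowest node containing the first and last anchors of the word of $\rho$. Its left child ends between these anchors, and therefore contains no letter of $s$. So the node spans a factor of $z_\rho$.

Its subtree is sound, because each replacement in Definition 3.2 gives a binary word $z$ with $|z|\le m$ and $sz\in L_P$. This contradicts Lemma 3.2. □

**Theorem 5.1**

*Fix $k\ge1$ and a four-letter alphabet.*

(1) *It is $\Sigma^0_2$-complete whether a context-free grammar generates a language of width at most $k$.*

(2) *No computable device identifies every context-free language in the limit by expressions, from a complete presentation of positive and negative examples, while converging to an expression in $EXP_k$ on every regular target.*

Proof. Let $FIN$ be the set of machines which accept finitely many inputs. It is $\Sigma^0_2$-complete, and hence not computable in the limit [So87].

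The property in (1) says that some $E\in EXP_k$ agrees with the grammar on every word. It is therefore $\Sigma^0_2$. Lemma 5.1, applied with $k+1$, reduces $FIN$ to it.

For (2), use the same languages $L_P$. Give the device all words in order of length, marked according to membership in $L_P$. Its final hypothesis belongs to $EXP_k$ exactly when $P\in FIN$. This would compute $FIN$ in the limit. □

## 6. Concluding Remarks

Every width is needed for some language. Nevertheless, a class generated from $RT$ by rational transductions has width at most two or has unbounded width. Within this setting, the semilinear languages are exactly as far as inference with a fixed supply of auxiliary symbols can reach.

The closest earlier hierarchy for context-free expressions is Gruska's star height hierarchy [Gr73]. Its witnesses are linear languages, so they have width at most two. We know of no earlier proof that width is unbounded. We have, however, used [Gr71] only as it is reported in [Yo86].

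Variable hierarchies are known to be infinite for the modal $\mu$-calculus [BGL07] and the games $\mu$-calculus [BS07]. We have borrowed the pursuit argument from that line of work. Its theorems do not transfer directly to word languages. For example, the dependency graph of a linear grammar can have any entanglement, although its language has width at most two.

Salomaa [Sa69] proved that the Dyck language is not semilinear. Theorem 4.1 strengthens this, since a semilinear language has colourings of width at most two. Greibach [Gre79] gave a test for linearity of languages accepted by real-time deterministic automata with empty stack. The equivalence of (1) and (2) in Theorem 4.2 is its counterpart for finite index. In Lemma 4.1, the deletion of small loops comes from Parikh [Pa66], and the observation that a loop involves at most two runs comes from the theory of bounded languages [GS64].

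We have not proved the dichotomy for all deterministic context-free languages. An automaton which accepts with a large stack, or erases it by $\varepsilon$-moves, need not satisfy (B2). It remains open whether there is a context-free language, deterministic or not, which is not semilinear but whose rational transductions have bounded width.

## References

[BG05] Berwanger, D. and Grädel, E., Entanglement: A Measure for the Complexity of Directed Graphs with Applications to Logic and Games, *Lecture Notes in Comput. Sci.* 3452, 209-223 (2005).

[BGL07] Berwanger, D., Grädel, E. and Lenzi, G., The Variable Hierarchy of the μ-Calculus is Strict, *Theory Comput. Syst.* 40, 437-466 (2007).

[BS07] Belkhir, W. and Santocanale, L., The Variable Hierarchy for the Games μ-Calculus, arXiv:0710.2419 (2007).

[Go67] Gold, E.M., Language Identification in the Limit, *Inf. and Contr.* 10, 447-474 (1967).

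[Gre79] Greibach, S.A., Linearity is Polynomially Decidable for Realtime Pushdown Store Automata, *Inf. and Contr.* 42, 27-37 (1979).

[Gr71] Gruska, J., A Characterization of Context-free Languages, *J. of Comput. and Sys. Sci.* 5, 353-364 (1971).

[Gr73] Gruska, J., On Star Height Hierarchies of Context-free Languages, *Kybernetika* 9, No. 4 (1973).

[GS64] Ginsburg, S. and Spanier, E.H., Bounded ALGOL-like Languages, *Trans. Amer. Math. Soc.* 113, 333-368 (1964).

[GS68] Ginsburg, S. and Spanier, E.H., Derivation-Bounded Languages, *J. of Comput. and Sys. Sci.* 2, 228-250 (1968).

[Ha67] Hartmanis, J., Context-free Languages and Turing Machine Computations, *Proc. Symp. Appl. Math.* 19, 42-51 (1967).

[HH72] Harrison, M.A. and Havel, I.M., Real-time Strict Deterministic Languages, *SIAM J. Comput.* 1, 333-349 (1972).

[Pa66] Parikh, R.J., On Context-free Languages, *J. ACM* 13, 570-581 (1966).

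[Sa69] Salomaa, A., On the Index of a Context-free Grammar and Language, *Inf. and Contr.* 14, 474-477 (1969).

[So87] Soare, R.I., "Recursively Enumerable Sets and Degrees", Springer-Verlag, 1987.

[Yo86] Yokomori, T., "Inductive Inference of Context-free Languages: Context-free Expression Method", Technical Report TR-217, ICOT, 1986.
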